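\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,times,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Rem}[Th]{Remark}

\newcommand{\Span}{\mathrm{span}}
\newcommand{\xs}{x_\star}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\preceq}{\preccurlyeq}

\title{Stochastic quadratic minimization: from projections on the gradient span to an accelerated momentum method with Polyak step-sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goujaud, Taylor and Dieuleveut showed that, on a convex quadratic, projecting the minimizer on the span of past gradients amounts to running a Heavy-ball method with Polyak step-sizes. That method therefore attains optimal rates without tuning. Their argument needs exact gradients, while a main use of Polyak steps is the training of interpolating models with stochastic gradients. We extend their result to this setting.

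We give a momentum method with Polyak step-sizes that stores a fixed number of vectors and coincides with theirs in the absence of noise. With noise, it reaches relative accuracy $\varepsilon$ in $O(\sqrt{\kappa\nu}\log(1/\varepsilon))$ iterations, where $\kappa$ is the condition number and $\nu$ the statistical condition number. This order is optimal among span methods. Earlier methods attain it using problem constants, and ours uses none. We also show that the full projection scheme approaches the Chebyshev rate, and retains a form of instance optimality, at batch sizes that do not depend on the conditioning.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the minimization over $\R^d$ of an expectation of convex quadratics with a common minimizer,
\begin{equation}\label{eq:problem}
f(x)\triangleq\E f_t(x)=\frac12\langle x-\xs,\,H(x-\xs)\rangle+f_\star,
\qquad
f_t(x)\triangleq\frac12\langle x-\xs,\,H_t(x-\xs)\rangle+f_{t,\star}.
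\end{equation}
The matrices $H_0,H_1,\ldots$ are i.i.d., symmetric positive semi-definite and square integrable, with mean $H\neq0$. At iteration $t$, a method observes only the gradient $g_t\triangleq\nabla f_t(x_t)$ and the gap $f_t(x_t)-f_{t,\star}$. Examples include least squares under interpolation, with any batch size, and Kaczmarz-type methods for consistent linear systems. In both cases $f_{t,\star}=0$.

Our starting point is the projection scheme
\begin{equation}\label{eq:proj}
x_{t+1}=\mathop{\mathrm{argmin}}_x\left\{\|x-\xs\|^2\ \text{ s.t. }\ x\in x_0+\Span\{g_0,\ldots,g_t\}\right\}.
\end{equation}
For exact gradients ($H_t=H$), Goujaud, Taylor and Dieuleveut \cite[Theorem 1.1]{gtd} prove that \eqref{eq:proj} is a Heavy-ball recursion
\begin{equation}\label{eq:hb}
x_{t+1}=x_t-(1+m_t)\frac{2(f(x_t)-f_\star)}{\|g_t\|^2}\,g_t+m_t(x_t-x_{t-1}),
\end{equation}
in which $m_t$ is an explicit function of the last two gaps and gradients. Hence \eqref{eq:hb} is instance-optimal, and in particular accelerated, although it knows nothing about the spectrum of $H$.

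Their proof uses orthogonal polynomials in $H$, and does not apply when the Hessian changes at each iteration. The conclusion is also at risk. With stochastic gradients, the best Heavy-ball step for the distance to $\xs$ can be as slow as gradient descent, and so can the best step built from any fixed number of previous displacements (Proposition~\ref{prop:window}).

We show that two running averages restore acceleration: one of the gradients and one of the iterates. Given a subspace $\M_t$, which we call the memory, we take a Polyak step along the part of $g_t$ that is orthogonal to it:
\begin{equation}\label{eq:step}
g_t^\perp\triangleq g_t-\mathrm{proj}_{\M_t}(g_t),\qquad
x_{t+1}=x_t-\frac{2(f_t(x_t)-f_{t,\star})}{\|g_t^\perp\|^2}\,g_t^\perp,
\end{equation}
with $x_{t+1}=x_t$ if $g_t^\perp=0$. Algorithm~\ref{alg} specifies the memory. Its averages follow \emph{schedules}, that is, deterministic sequences with $r_0=1$ and $r_t\in(0,1)$ for $t\geq1$. With a single schedule, $\M_t$ has dimension at most three and an iteration costs $O(d)$ operations besides the oracle call.

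\begin{algorithm}[ht]
\caption{Stochastic Polyak steps with averaged momentum}\label{alg}
\begin{algorithmic}
\State \textbf{Input} $x_0\in\R^d$ and a family $\mathcal R$ of schedules
\State \textbf{Initialize} $x_{-1}=x_0$, and $\bar x_0^r=x_0$, $\bar g_0^r=0$ for $r\in\mathcal R$
\For{$t=0,1,\ldots$}
\State $\M_t=\Span\big(\{x_t-x_{t-1}\}\cup\{\bar g_t^r,\ \bar x_t^r-x_t : r\in\mathcal R\}\big)$
\State draw $f_t$ and compute $x_{t+1}$ by \eqref{eq:step}
\State $\bar g_{t+1}^r=(1-r_t)\bar g_t^r+r_tg_t$ \ and \ $\bar x_{t+1}^r=(1-r_t)\bar x_t^r+r_tx_t$ \ for $r\in\mathcal R$
\EndFor
\end{algorithmic}
\end{algorithm}

Almost surely $\ker H\subset\ker H_t$, so all gradients lie in the range of $H$. We take for $\xs$ the minimizer closest to $x_0$ and work in that range. We may thus assume that $H$ is invertible. The guarantees hold for any positive constants $\mu,L,\nu$ such that
\begin{equation}\label{eq:constants}
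\mu I\preceq H,\qquad \E[H_t^2]\preceq LH,\qquad \E[H_tH^{-1}H_t]\preceq\nu H.
\end{equation}
Such constants always exist, and none is given to the algorithm. We set $\kappa\triangleq L/\mu$ and $R\triangleq\|x_0-\xs\|$.

\begin{Th}\label{thm:alg}
Along Algorithm~\ref{alg}, the distance $\|x_t-\xs\|$ never increases, and the following holds for $t\geq1$.
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=2pt]
\item If $H_t=H$ almost surely, the iterates are those of \eqref{eq:proj} and \eqref{eq:hb}, for every family $\mathcal R$.
\item With the single schedule $r_t=p/(t+p)$, where $p\geq1$ is an integer,
\[
\E\|x_t-\xs\|^2\leq\Big(\frac{2p\sqrt{\kappa\nu}}{t}\Big)^{2p}R^2,
\qquad
\E f(\bar x_t^r)-f_\star\leq\frac{2p^2\nu LR^2}{t^2}.
\]
In particular, for $\varepsilon\in(0,1)$ and $p=\lceil\frac12\log\frac1\varepsilon\rceil$, we have $\E\|x_t-\xs\|^2\leq\varepsilon R^2$ for all $t\geq \mathrm{e}\sqrt{\kappa\nu}\,(2+\log\frac1\varepsilon)$.
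\item With the schedules $r_t=1/\min(t+1,2^k)$, $k\geq1$, only $O(\log (t+1))$ distinct vectors are stored at iteration $t$, and
\[
\E\|x_t-\xs\|^2\leq11\exp\Big(-\frac{t}{2\sqrt{\kappa\nu}}\Big)R^2,
\qquad
\E f\Big(\frac1t\sum_{j<t}x_j\Big)-f_\star\leq\frac{2\nu LR^2}{t^2}.
\]
\end{enumerate}
\end{Th}

The scheme \eqref{eq:proj} itself is the step \eqref{eq:step} with the full memory $\M_t=\Span\{g_0,\ldots,g_{t-1}\}$. It satisfies sharper bounds, which tend to the noiseless ones as the noise vanishes. They involve
\[
\theta\triangleq\sqrt\nu+\sqrt{\nu-1}\in[1,2\sqrt\nu),\qquad\kappa_0\triangleq\|H\|/\mu .
\]

\begin{Th}\label{thm:full}
Let $(x_t)$ be defined by \eqref{eq:proj} with stochastic gradients, and let $t\geq1$.
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=2pt]
\item We have
\[
\E\|x_t-\xs\|^2\leq R^2\min\left\{11\exp\Big(-\frac{2t}{\theta\sqrt\kappa}\Big),\ \ 4\Big(\frac{\theta^2\sqrt{\kappa_0}-1}{\theta^2\sqrt{\kappa_0}+1}\Big)^{2t}\right\}.
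\]
\item Suppose that each $H_j$ is the mean of $b$ independent copies of a random matrix $A$ with $\E A=H$ and $0\preceq A\preceq MH$. Let $\varepsilon,\delta\in(0,1)$ and
\[
b\geq10^5\,M\varepsilon^{-2}\log_2^2(2t)\,\log\frac{d+t}{\delta}.
\]
With probability at least $1-\delta$, there is a symmetric matrix $\tilde H$ with $(1-\varepsilon)H\preceq\tilde H\preceq(1+\varepsilon)H$ such that $x_0,\ldots,x_t$ are exactly the iterates of the noiseless method \eqref{eq:hb} on $x\mapsto\frac12\langle x-\xs,\tilde H(x-\xs)\rangle$. In particular,
\[
\|x_t-\xs\|=\min\big\{\|P(\tilde H)(x_0-\xs)\| : P\in\R_t[X],\ P(0)=1\big\}.
\]
\end{enumerate}
\end{Th}

All the bounds in expectation come from one statement about arbitrary memories, given in Section~\ref{sec:main}. Without noise, the errors $x_t-\xs$ of \eqref{eq:proj} are conjugate with respect to $H$. We prove that with noise they remain so in mean square up to the factor $\theta$, however many iterations are run.

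\paragraph{Notations.} We write $\preceq$ for the Loewner order, $\|x\|_B^2=\langle x,Bx\rangle$ and $a_+=\max(a,0)$. Matrix norms are operator norms, and $\R_t[X]$ is the space of polynomials of degree at most $t$. Throughout,
\[
e_t\triangleq x_t-\xs,\qquad D_t\triangleq\E\|e_t\|^2,\qquad\Delta_t\triangleq D_t-D_{t+1},\qquad s_t\triangleq\E\|e_t\|_H^2 .
\]

\subsection{Preliminary material}

\paragraph{Two condition numbers.} The constant $\nu$ is the statistical condition number of Jain et al.\ \cite{jain}. Since
\begin{equation}\label{eq:variance}
\E[H_tH^{-1}H_t]=H+\E[(H_t-H)H^{-1}(H_t-H)],
\end{equation}
we have $\nu\geq1$, and $\nu=1$ is admissible exactly when there is no noise. The value $\nu=\kappa$ is always admissible. Unlike $\kappa$, the constants $\nu$ and $M$ are invariant under linear changes of variables. For instance, $\nu=d+2$ for least squares with centered Gaussian features, whatever their covariance. Averaging $b$ samples replaces $\nu$ by $1+(\nu-1)/b$ and $L$ by at most $\|H\|+L/b$.

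\paragraph{Acceleration with tuned parameters.} Stochastic gradient descent needs $O(\kappa\log(1/\varepsilon))$ iterations on \eqref{eq:problem}. For least squares and for random projections, Nesterov-type methods replace $\kappa$ by $\sqrt{\kappa\nu}$ \cite{jain,gower,mass,even}. The best contraction factor in these works is of the form $1-1/\sqrt{\kappa\nu}$. Without strong convexity, Varre and Flammarion \cite{varre} obtain the order $\nu LR^2/t^2$. All these methods compute their parameters from constants such as those in \eqref{eq:constants}. This is a real requirement, because $\nu$ involves $H^{-1}$.

\paragraph{Polyak steps.} The step-size of Polyak \cite{polyak} uses the optimal value to bound $\langle g_t,x_t-\xs\rangle$ from below. For \eqref{eq:problem}, this inner product is known exactly:
\begin{equation}\label{eq:euler}
\langle g_t,\,x_t-\xs\rangle=2(f_t(x_t)-f_{t,\star}).
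\end{equation}
Each sample therefore reveals a linear equation satisfied by $\xs$. The equation is exact even though the gradient is noisy, and so is any linear combination of such equations.

\paragraph{Contributions.} Theorem~\ref{thm:alg} contains the noiseless guarantee of \cite{gtd}, and reaches the accelerated orders above at every batch size without using $\mu$, $L$ or $\nu$. To our knowledge, no earlier method does so, with or without Polyak steps. Theorem~\ref{thm:full} also improves on the tuned rates just cited. Its first exponent $2/(\theta\sqrt\kappa)$ exceeds $1/\sqrt{\kappa\nu}$, and its second bound approaches the Chebyshev rate once the batch size is large compared with the single-sample value of $\nu$. Section~\ref{sec:lower} shows that the order $\sqrt{\kappa\nu}$ cannot be improved by a span method.

\subsection{Related works}

With exact gradients, Barr\'e, Taylor and d'Aspremont \cite{barre} obtained partial acceleration from Polyak steps beyond quadratics. Deng, Lan and Lin \cite{deng} reach the optimal orders using only $f_\star$, and Benedetti et al.\ \cite{scaa} avoid restarts when $L$ is also known. Stochastic Polyak steps were analyzed in \cite{loizou} and combined with momentum in \cite{wang,momo,oikonomou,zhang}. Among these, MoMo \cite{momo} builds its step from averages of past gradients and losses. We know of no bound of order $\sqrt{\kappa\nu}$ for these stochastic methods.

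The closest algorithms come from randomized linear solvers. Zeng et al.\ \cite{zeng} and Lorenz and Winkler \cite{lorenz} choose the step-size and the Heavy-ball momentum by minimizing the distance to the solution. Rieger \cite{rieger} and Sun, Han and Xie \cite{sun} minimize it over the affine hull of more iterates. So the fact that such projections can be computed from samples is known. What we add is the choice of memory and the accelerated analysis. Accelerated Kaczmarz methods \cite{liuwright,gower} need spectral information. When $L$ and a bound on $\nu$ are known, as in coordinate descent, restarts remove the need for $\mu$ at a logarithmic cost \cite{fercoq}. Bollapragada, Chen and Ward \cite{bollapragada} show that tuned Heavy-ball keeps its noiseless rate for batch sizes that grow with the condition number.

Several of our ideas are borrowed. Searching along a weighted sum of past gradients, so that its norm obeys a Pythagorean identity, goes back to Nemirovski \cite{ny,narkiss}. We use this device in the norm $\|\cdot\|_{H^{-1}}$ and in expectation. The choice $p\approx\log(1/\varepsilon)$ parallels that of \cite{aujol} for FISTA, and several momentum buffers are used together in \cite{lucas}. Theorem~\ref{thm:full}(ii) is modeled on Greenbaum's backward analysis of conjugate gradient under rounding errors \cite{greenbaum}.

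\section{Main theorem}\label{sec:main}

A sequence of random subspaces $(\M_t)$ is a \emph{memory} if $\M_t$ is determined by $f_0,\ldots,f_{t-1}$ and
\[
\M_0=\{0\},\qquad\M_{t+1}\subset\M_t+\R g_t .
\]
We say that it \emph{stores} a deterministic sequence of real weights $(w_j)_{j\geq0}$ if, for all $t$,
\begin{equation}\label{eq:stored}
G_t\triangleq\sum_{j<t}w_jg_j\in\M_t\qquad\text{and}\qquad\sum_{j<t}w_j(x_j-x_t)\in\M_t .
\end{equation}
We write $W_t\triangleq\sum_{j<t}w_j$ and $S_t\triangleq\sum_{j<t}w_je_j$.

\begin{Th}[Main]\label{thm:main}
Let $(x_t)$ follow \eqref{eq:step} with any memory. Then $x_{t+1}$ is the Euclidean projection of $\xs$ on $x_t+\M_t+\R g_t$. For every stored sequence of weights and every $t\geq1$,
\begin{equation}\label{eq:riesz}
\theta^{-2}\sum_{j<t}w_j^2\,\E\|e_j\|_H^2\ \leq\ \E\Big\|\sum_{j<t}w_je_j\Big\|_H^2\ \leq\ \theta^2\sum_{j<t}w_j^2\,\E\|e_j\|_H^2 .
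\end{equation}
Moreover, with $K\triangleq\theta\sqrt\kappa$,
\begin{equation}\label{eq:rates}
W_t^2D_t\leq R^2\max_{j<t}\big(K^2w_j^2-W_{j+1}^2\big)_+,
\qquad
\E\|S_t\|_H^2\leq\theta^2LR^2\max_{j<t}w_j^2 .
\end{equation}
\end{Th}

For $\nu=1$ and the full memory, \eqref{eq:riesz} is the orthogonality of the polynomials used in \cite{gtd}.

\medskip\noindent\textit{Proof.}

\paragraph{From Polyak steps to projections.}
We show by induction that
\begin{equation}\label{eq:orth}
e_t\perp\M_t .
\end{equation}
This is clear for $t=0$. If it holds at $t$, then \eqref{eq:euler} gives $\langle g_t^\perp,e_t\rangle=\langle g_t,e_t\rangle=2(f_t(x_t)-f_{t,\star})$. Hence \eqref{eq:step} subtracts from $e_t$ its projection on $\R g_t^\perp$. The result $e_{t+1}$ is orthogonal to $g_t^\perp$ and to $\M_t$, thus to $\M_t+\R g_t\supset\M_{t+1}$. This proves \eqref{eq:orth} and the projection property. In particular $\|e_{t+1}\|\leq\|e_t\|\leq R$, and all expectations below are finite.

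We also get $\|e_t-e_{t+1}\|^2=\|e_t\|^2-\|e_{t+1}\|^2$ and $\langle g_t,e_{t+1}\rangle=0$. As $g_t=H_te_t$ with $H_t$ independent of $e_t$, the Cauchy--Schwarz inequality and \eqref{eq:constants} yield
\[
s_t=\E\langle g_t,e_t-e_{t+1}\rangle\leq\sqrt{\E\|g_t\|^2}\,\sqrt{\Delta_t}\leq\sqrt{Ls_t\Delta_t}.
\]
Therefore
\begin{equation}\label{eq:descent}
s_t\leq L\Delta_t .
\end{equation}

\paragraph{From projections to almost conjugate errors.}
Let $\xi_j\triangleq g_j-He_j$ be the noise and $\sigma_j\triangleq\E\|\xi_j\|^2_{H^{-1}}$. By \eqref{eq:constants} and \eqref{eq:variance},
\[
\E\|g_j\|_{H^{-1}}^2=s_j+\sigma_j,\qquad\sigma_j\leq(\nu-1)s_j .
\]
Set $U\triangleq\sum_{j<t}w_j^2s_j$ and $\Sigma\triangleq\sum_{j<t}w_j^2\sigma_j$, so that $\Sigma\leq(\nu-1)U$.

Given $f_0,\ldots,f_{j-1}$, the vector $H^{-1}g_j$ has mean $e_j$. By \eqref{eq:stored} and \eqref{eq:orth},
\[
\E\langle G_j,H^{-1}g_j\rangle=\E\langle G_j,e_j\rangle=0 .
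\]
So the cross term vanishes when we expand $G_{j+1}=G_j+w_jg_j$ in the norm $\|\cdot\|_{H^{-1}}$. Cross terms also vanish in the weighted sum of the $\xi_j$, which are martingale differences. We obtain
\[
\E\|G_t\|^2_{H^{-1}}=U+\Sigma,\qquad\E\Big\|\sum_{j<t}w_j\xi_j\Big\|^2_{H^{-1}}=\Sigma .
\]
Now $HS_t=G_t-\sum_{j<t}w_j\xi_j$ and $\|HS_t\|_{H^{-1}}=\|S_t\|_H$. The triangle inequality in mean square gives
\[
\sqrt{U+\Sigma}-\sqrt\Sigma\ \leq\ \big(\E\|S_t\|_H^2\big)^{1/2}\ \leq\ \sqrt{U+\Sigma}+\sqrt\Sigma .
\]
The left side is nonincreasing in $\Sigma$ and the right side is increasing. At $\Sigma=(\nu-1)U$ they equal $\theta^{-1}\sqrt U$ and $\theta\sqrt U$. This proves \eqref{eq:riesz}.

\paragraph{From almost conjugate errors to distances.}
By \eqref{eq:stored} and \eqref{eq:orth}, $S_j-W_je_j$ is orthogonal to $e_j$. Hence
\[
\|S_{j+1}\|^2-\|S_j\|^2=(2w_jW_j+w_j^2)\|e_j\|^2=(W_{j+1}^2-W_j^2)\|e_j\|^2 .
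\]
Taking expectations and summing by parts,
\begin{equation}\label{eq:euclid}
\E\|S_t\|^2=W_t^2D_t+\sum_{j<t}W_{j+1}^2\Delta_j .
\end{equation}
On the other hand, \eqref{eq:riesz} and \eqref{eq:descent} give
\begin{equation}\label{eq:upper}
\mu\,\E\|S_t\|^2\leq\E\|S_t\|_H^2\leq\theta^2L\sum_{j<t}w_j^2\Delta_j .
\end{equation}
Together, \eqref{eq:euclid} and \eqref{eq:upper} imply $W_t^2D_t\leq\sum_{j<t}(K^2w_j^2-W_{j+1}^2)\Delta_j$. The $\Delta_j$ are nonnegative and their sum is at most $R^2$. Applying this fact to the last inequality and to \eqref{eq:upper} proves \eqref{eq:rates}. $\hfill\blacksquare$

\subsection{Limited memory: proof of Theorem~\ref{thm:alg}}

\paragraph{From schedules to weights.}
In Algorithm~\ref{alg}, the vectors $x_{t+1}-x_t$, $\bar g_{t+1}^r$ and
\[
\bar x^r_{t+1}-x_{t+1}=(1-r_t)(\bar x_t^r-x_t)-(x_{t+1}-x_t)
\]
belong to $\M_t+\R g_t$. So $(\M_t)$ is a memory, and the distance to $\xs$ never increases. To a schedule $r\in\mathcal R$ we associate the weights defined by $w_0=1$ and $w_j=r_jW_{j+1}$. For $t\geq1$, induction gives $\bar g_t^r=G_t/W_t$ and $\bar x_t^r-\xs=S_t/W_t$. These weights are therefore stored, and \eqref{eq:rates} with $\theta^2\leq4\nu$ yields
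\begin{equation}\label{eq:value}
\E f(\bar x^r_t)-f_\star=\frac{\E\|S_t\|_H^2}{2W_t^2}\leq2\nu LR^2\max_{j<t}\frac{w_j^2}{W_t^2}.
\end{equation}

\paragraph{Exact gradients.}
Suppose that $H_t=H$, and that Algorithm~\ref{alg} agrees with \eqref{eq:proj} up to iteration $t$. We have
\[
x_t+\Span\{g_t,x_t-x_{t-1}\}\ \subset\ x_t+\M_t+\R g_t\ \subset\ x_0+\Span\{g_0,\ldots,g_t\}.
\]
The projection of $\xs$ on the largest set lies in the smallest one, by \eqref{eq:hb} if $x_t\neq\xs$ and trivially otherwise. It is thus also the projection on the middle set. This proves (i).

\paragraph{Polynomial weights.}
For $r_j=p/(j+p)$,
\[
w_j=\frac{(j+1)\cdots(j+p-1)}{(p-1)!},\qquad W_t=\frac{t(t+1)\cdots(t+p-1)}{p!}\geq\frac{t^p}{p!}.
\]
The term $K^2w_j^2-W_{j+1}^2$ is positive only if $Kr_j>1$, that is, if $j+p<pK$. In that case
\[
Kw_j\leq\frac{K(pK)^{p-1}}{(p-1)!}=\frac{(pK)^p}{p!}.
\]
Hence \eqref{eq:rates} gives $D_t\leq(pK/t)^{2p}R^2$, where $K\leq2\sqrt{\kappa\nu}$. For $t\geq2\mathrm{e}p\sqrt{\kappa\nu}$ this is at most $\mathrm{e}^{-2p}R^2$. The stated choice of $p$ satisfies $\log\frac1\varepsilon\leq2p\leq2+\log\frac1\varepsilon$, which gives the iteration count. Finally, the weights are nondecreasing, so the maximum in \eqref{eq:value} is $r_{t-1}^2\leq p^2/t^2$. This proves (ii).

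\paragraph{Exponential weights.}
Let $N>1$ be a real number with $N\geq K$. Suppose that the weights of the schedule $r_j=1/\min(j+1,N)$ are stored, and let $n=\lfloor N\rfloor$. Then $w_j=1$ for $j<n$, and $w_j=W_{j+1}/N$ for $j\geq n$. The first maximum in \eqref{eq:rates} is therefore at most $N^2$. For $t\geq n$ we have $W_t=n(1-1/N)^{n-t}\geq n\,\mathrm{e}^{(t-n)/N}$, so
\[
D_t\leq\Big(\frac Nn\,\mathrm{e}^{n/N}\Big)^2\mathrm{e}^{-2t/N}R^2 .
\]
The function $y\mapsto\mathrm{e}^y/y$ decreases on $[1/2,1]$, which contains $n/N$. So the first factor is at most $4\mathrm{e}<11$, and
\begin{equation}\label{eq:exp}
D_t\leq11\,\mathrm{e}^{-2t/N}R^2 .
\end{equation}
This also holds for $t<n$, because $D_t\leq R^2$ and $11\,\mathrm{e}^{-2}>1$.

For (iii), apply \eqref{eq:exp} to the power of two $N$ in $[2\sqrt{\kappa\nu},4\sqrt{\kappa\nu})$. At iteration $t$, all schedules with $2^k\geq t$ have produced the same uniform averages. This gives the bound on storage and, through \eqref{eq:value}, the bound on function values. $\hfill\blacksquare$

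\subsection{Full memory: proof of Theorem~\ref{thm:full}}

With $\M_t=\Span\{g_0,\ldots,g_{t-1}\}$, Theorem~\ref{thm:main} shows that \eqref{eq:step} computes \eqref{eq:proj}. This memory stores every sequence of weights. Letting $N$ decrease to $K$ in \eqref{eq:exp} gives the first bound of (i).

\paragraph{From almost conjugate errors back to polynomials.}
For the second bound we may assume $D_t>0$. Then $s_j>0$ and, by \eqref{eq:descent}, $\Delta_j>0$ for $j\leq t$. Let $\mathcal E$ be the space of linear combinations of the random vectors $e_0,\ldots,e_t$ with deterministic coefficients, with inner product $(u,v)\triangleq\E\langle u,v\rangle$. By the lower bound in \eqref{eq:riesz}, these vectors form a basis of $\mathcal E$. By \eqref{eq:orth}, $(e_i,e_j)=D_{\max(i,j)}$.

Define a self-adjoint operator $J$ on $\mathcal E$ by $(Je_i,e_j)=s_i\mathbf 1_{i=j}$. For $u=\sum_jw_je_j$ we have $(Ju,u)=\sum_jw_j^2s_j$. Thus \eqref{eq:riesz} shows that the spectrum of $J$ lies in
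\[
\Lambda\triangleq\big[\theta^{-2}\mu,\ \theta^2\|H\|\big].
\]
For $i<t$ let $u_i\triangleq(e_i-e_{i+1})/\Delta_i$, and let $u_{-1}\triangleq0$. Then $(u_i,e_j)=\mathbf 1_{j\leq i}$, which implies
\[
Je_i=s_i(u_i-u_{i-1})\in\Span\{e_0,\ldots,e_{i+1}\}\qquad(i<t).
\]
Let $P=1+XQ$ with $Q\in\R_{t-1}[X]$. By the last display, $Q(J)e_0$ is a combination of $e_0,\ldots,e_{t-1}$. Therefore $(JQ(J)e_0,e_t)=0$, and
\[
D_t=(P(J)e_0,e_t)\leq\max_\Lambda|P|\cdot R\sqrt{D_t}.
\]
The rescaled Chebyshev polynomial satisfies $\max_\Lambda|P|\leq2\big(\frac{\theta^2\sqrt{\kappa_0}-1}{\theta^2\sqrt{\kappa_0}+1}\big)^t$. This completes the proof of (i).

\paragraph{From mean square to a bound on the trajectory.}
We turn to (ii), assuming $x_0\neq\xs$. Set $\ell\triangleq\log_2(2t)\geq1$ and $\eta\triangleq\varepsilon/(100\ell)$. Define
\[
v_j\triangleq\frac{H^{1/2}e_j}{\|e_j\|_H},\qquad z_j\triangleq\big(H^{-1/2}H_jH^{-1/2}-I\big)v_j,
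\]
with $v_j=0$ if $e_j=0$. Let $V_n$ and $Z_n$ be the matrices with columns $v_0,\ldots,v_{n-1}$ and $z_0,\ldots,z_{n-1}$. Since $g_i=\|e_i\|_HH^{1/2}(v_i+z_i)$, the relation \eqref{eq:orth} gives
\begin{equation}\label{eq:tri}
\langle v_i+z_i,\,v_j\rangle=0\qquad(i<j).
\end{equation}

The strictly upper triangular part of an $n\times n$ matrix $B$ has norm at most $\lceil\log_2n\rceil\|B\|$. Indeed, split the indices in two halves, bound the upper right block by $\|B\|$, and recurse on the two diagonal blocks. By \eqref{eq:tri}, the symmetric matrix $V_n^\top V_n$ has the same strictly upper triangular part as $-[Z_{n-1},0]^\top V_n$. For $1\leq n\leq t$ we deduce
\begin{equation}\label{eq:gram}
\big\|V_n^\top V_n-\mathrm{diag}(\|v_j\|^2)\big\|\leq2\ell\,\|Z_{n-1}\|\,\|V_n\| .
\end{equation}
In particular, $\|Z_{n-1}\|\leq\eta$ implies $\|V_n\|^2\leq1+\|V_n\|/50$, hence $\|V_n\|\leq2$.

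Let $\tau$ be the first $n\leq t$ with $\|Z_n\|>\eta$, and $\tau=t$ if there is none. Then $\|V_\tau\|\leq2$, and the event $\{j<\tau\}$ depends only on $f_0,\ldots,f_{j-1}$.

We use the matrix Freedman inequality \cite[Corollary 1.3]{tropp} in the following form. Let $(X_k)$ be finitely many $d\times t$ martingale differences. Suppose that almost surely $\|X_k\|\leq a$, and that $\sum_k\E_{k-1}[X_kX_k^\top]$ and $\sum_k\E_{k-1}[X_k^\top X_k]$ have norm at most $\sigma^2$. Then
\[
\mathbb P\Big(\big\|\textstyle\sum_kX_k\big\|\geq\eta\Big)\leq(d+t)\exp\Big(-\dfrac{\eta^2/2}{\sigma^2+a\eta/3}\Big).
\]
Let $\Xi\triangleq H^{-1/2}AH^{-1/2}-I$. As $M\geq1$, we have $\E\Xi=0$, $\|\Xi\|\leq M$ and $\E\Xi^2\preceq MI$. Reveal the samples one at a time. Padded with zero columns, $Z_\tau$ is a sum of $tb$ martingale differences: the $i$th sample of batch $j$ adds $b^{-1}\mathbf 1_{j<\tau}\Xi_{j,i}v_j$ to column $j$, where $\Xi_{j,i}$ is a fresh copy of $\Xi$. So we can take $a=M/b$. The first variance matrix equals
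\[
b^{-1}\,\E_\Xi\big[\Xi V_\tau V_\tau^\top\Xi\big]\preceq\frac{4M}b\,I,
\]
where the expectation is over an independent copy of $\Xi$ only. The second is diagonal with entries at most $M/b$. Hence
\[
\mathbb P(\|Z_\tau\|\geq\eta)\leq(d+t)\exp\Big(-\frac{b\eta^2}{9M}\Big)\leq\delta .
\]
Outside this event, $\tau=t$, $\|Z_t\|\leq\eta$ and $\|V_t\|\leq2$. We assume this from now on.

\paragraph{From noisy gradients to a single nearby Hessian.}
Once $e_j=0$, all later errors vanish. Remove the corresponding columns of $V_t$ and $Z_t$, and call the results $V$ and $Z$. By \eqref{eq:gram}, $\|V^\top V-I\|\leq4\ell\eta\leq1/25$. So $V^+\triangleq(V^\top V)^{-1}V^\top$ exists and has norm at most $2$.

By \eqref{eq:tri}, $T\triangleq V^\top(V+Z)$ is upper triangular. Also $\|T-I\|\leq6\ell\eta\leq0.06$, so $T$ is invertible and $\|T^{-1}-I\|\leq7\ell\eta$. The matrix
\[
C\triangleq(V+Z)T^{-1}-V=V(T^{-1}-I)+ZT^{-1}
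\]
has norm at most $16\ell\eta$, and $V^\top C=I-V^\top V$ is symmetric. Let
\[
B\triangleq CV^++(CV^+)^\top-(V^+)^\top V^\top CV^+ .
\]
Then $B$ is symmetric and $BV=C$. Since $(V^+)^\top V^\top$ is an orthogonal projector, $\|B\|\leq3\|CV^+\|\leq96\ell\eta\leq\varepsilon$.

Set $\tilde H\triangleq H^{1/2}(I+B)H^{1/2}$, which lies between $(1-\varepsilon)H$ and $(1+\varepsilon)H$. We have $(I+B)V=(V+Z)T^{-1}$, where $T^{-1}$ is upper triangular and invertible. Multiplying by $H^{1/2}$ gives
\[
\Span\{\tilde He_0,\ldots,\tilde He_j\}=\Span\{g_0,\ldots,g_j\}\qquad(j<t).
\]
By induction on $j$, the points $x_0,\ldots,x_t$ are the iterates of \eqref{eq:proj} with exact gradients and Hessian $\tilde H$. They are thus the iterates of \eqref{eq:hb}. The formula for $\|x_t-\xs\|$ is the instance optimality of that method \cite[Section 2]{gtd}. $\hfill\blacksquare$

\begin{Rem}[Scaling of the samples.]
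Multiplying each $f_t$ by a positive factor that depends on the sample does not change \eqref{eq:proj}. Theorem~\ref{thm:full}(i) therefore holds for all square integrable rescalings at once, and one may use the most favorable.
\end{Rem}

\section{Lower bounds}\label{sec:lower}

We first check that the order $\sqrt{\kappa\nu}$ is optimal in the class of methods considered in \cite{gtd}. The instance is a randomly thinned version of the classical tridiagonal quadratic \cite{nesterov}.

\begin{Prop}\label{prop:lower}
Let $\kappa>\nu\geq1$, $t\geq1$ and $\rho\triangleq(\sqrt{\kappa/\nu}-1)/(\sqrt{\kappa/\nu}+1)$. There are a problem in dimension $2t$ satisfying \eqref{eq:constants} with $(\mu,L)=(1,\kappa)$ and a point $x_0\neq\xs$ such that every method with $x_{j+1}\in x_0+\Span\{g_0,\ldots,g_j\}$ obeys
\[
\E\|x_t-\xs\|^2\geq\frac12\Big(1-\frac{1-\rho^2}\nu\Big)^tR^2\geq\frac12\Big(1-\frac4{\sqrt{\kappa\nu}}\Big)_+^tR^2 .
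\]
\end{Prop}

\noindent\textit{Proof.}
Let $B$ be tridiagonal of size $2t$, with off-diagonal entries $-1$ and diagonal $(2,\ldots,2,2-\rho)$. Then $0\preceq B\preceq4I$, so $H\triangleq I+\frac{\kappa/\nu-1}4B$ has its spectrum in $[1,\kappa/\nu]$. Let $H_j=\nu H$ with probability $1/\nu$, and $H_j=0$ otherwise. Then \eqref{eq:constants} holds.

Take $x_0=0$ and $\xs=(\rho,\rho^2,\ldots,\rho^{2t})$. Since $(1-\rho)^2/\rho=4/(\kappa/\nu-1)$, only the first coordinate of $H\xs$ is nonzero. If $n$ of the first $t$ samples are nonzero, $x_t$ is therefore supported on the first $n$ coordinates. As $n\leq t$, this gives $\|x_t-\xs\|^2\geq\frac12\rho^{2n}R^2$. We conclude because $n$ is binomial with parameters $(t,1/\nu)$, and $1-\rho^2\leq4\sqrt{\nu/\kappa}$. $\hfill\blacksquare$

\medskip
Next, the averages cannot be replaced by a window of recent displacements. Consider \eqref{eq:step} with
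\begin{equation}\label{eq:window}
\M_t=\Span\{x_{j+1}-x_j:\ \max(0,t-m)\leq j<t\}.
\end{equation}
For $m=1$, this is the Heavy-ball step closest to $\xs$, as in \cite{zeng,lorenz}, and it equals \eqref{eq:hb} without noise.

\begin{Prop}\label{prop:window}
For all integers $m\geq1$ and $k\geq2$, there are a problem with $\nu=mk$ and $\kappa=mk^2$ and a point $x_0\neq\xs$ such that the memory \eqref{eq:window} gives $\E\|x_t-\xs\|^2\geq(1-5t/\kappa)R^2$ for all $t$.
\end{Prop}

Halving the squared error thus takes at least $\kappa/10$ iterations, against $O(\kappa/\sqrt k)$ for Algorithm~\ref{alg}.

\medskip\noindent\textit{Proof.}
Split $\R^{2\nu}$ into $\nu$ coordinate planes. Let $H_t$ be $\mathrm{diag}(1,k)$ on a uniformly random plane and zero on the others. Then \eqref{eq:constants} holds with $\mu=1/\nu$ and $L=k$. Let $e_0$ equal $(\sqrt k,1)$ in each plane.

By induction, each displacement lies in the plane just sampled. If that plane was not sampled in the previous $m$ iterations, then $g_t^\perp=g_t$. Such a step maps an error $c(\sqrt k,\pm1)$ in this plane to $\frac{k-1}{k+1}c(\sqrt k,\mp1)$.

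Fix a plane and let $n$ be the number of times it is sampled before iteration $t$. Let $\mathcal B$ be the event that two of these times differ by at most $m$. Outside $\mathcal B$, the squared error in the plane is multiplied by $(\frac{k-1}{k+1})^{2n}\geq1-4n/k$. In all cases the factor is at least $1-4n/k-\mathbf 1_{\mathcal B}$. Finally, $\E n/k=t/\kappa$ and $\mathbb P(\mathcal B)\leq tm/\nu^2=t/\kappa$. Summing over the planes proves the claim. $\hfill\blacksquare$

\section{Concluding remarks and discussion}

Under interpolation, the optimal value turns each stochastic gradient of a quadratic into an exact linear equation on the minimizer. Keeping one such equation from the last displacement gives the instance-optimal method of \cite{gtd} when there is no noise. Keeping two averaged equations as well gives the optimal order $\sqrt{\kappa\nu}$ at every noise level, with no problem constant to tune.

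Several questions remain. With constant memory, the optimal complexity uses the target accuracy to set $p$, while the linear rate at all times uses $O(\log t)$ vectors. We do not know whether one method can have both properties. For $1\ll\nu\ll\kappa$, a factor of four separates the exponents of Theorem~\ref{thm:full}(i) and Proposition~\ref{prop:lower}. Under noise, instance optimality is obtained only for a nearby Hessian, with full memory and large batches. Finally, the analysis assumes quadratic losses, exact interpolation and exact arithmetic. We have not run numerical experiments, and the effect of errors in \eqref{eq:euler} is still to be studied.

\end{document}
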